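# Restricted Stochastic Dominance Out of Sample: How Short Can the Estimation Window Be?

Claude

*Autonomous unpublished manuscript*

**Abstract**

This study asks when a portfolio estimated from $T$ observations can be guaranteed to dominate a benchmark once estimation risk is counted. Returns are IID and bounded, and the benchmark has positive weights and a bounded density. Second-order dominance is required at all thresholds above a chosen cutoff, for the unconditional law of the out-of-sample return. Detecting that the benchmark can be improved by a margin $\delta$ takes on the order of $\delta^{-2}$ observations. Dominating it takes only $K/\delta$, up to logarithms, with $K$ assets. For windows between these lengths, one rule dominates whenever the margin is at least $\delta$, and earns nearly the optimal premium whenever the margin is well above $K/(T\delta)$, again up to logarithms. For an equal-weighted benchmark and a slowly growing number of assets, no rule improves on the exponents in this trade-off, even if the benchmark distribution and all expected returns are known. The gain that can be guaranteed at the smallest margins is positive but exponentially small.

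**Key words:** Stochastic Dominance, Estimation risk, Portfolio optimization, Side information. **JEL Classification:** C14, C44, D81, G11

## 1 Introduction

Optimization under second-order Stochastic Dominance (SSD) constraints seeks a portfolio which all risk averters prefer to a benchmark. The constraints are imposed on an estimated distribution, so the investor also bears the risk of the estimated weights.

Post, Karabatı and Arvanitis (2018) address this risk by adding side information through Empirical Likelihood (EL). Their theory concerns large samples, and they regard a distribution-free finite-sample theory as elusive. Their application, however, re-estimates a portfolio on one-year windows and pools the out-of-sample returns over 88 years. Such a record can look good even if no single window reveals a better portfolio. This raises a basic question: how long must the window be for the pooled returns to dominate?

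Existing results study the portfolio selected in a given sample. They include sample-size bounds for approximate feasibility (Hu, Homem-de-Mello and Mehrotra (2012)), limit theory (Dentcheva and Römisch (2013)) and high-probability guarantees from robust optimization (Peng and Delage (2024)). Recent work certifies or tests dominance relations (Light (2026); Arnold et al. (2026)). Any such certification needs on the order of $\delta^{-2}$ observations, in the worst case, to resolve a margin $\delta$.

The present study averages over the estimation sample, as Kan and Zhou (2007) do for Mean-Variance analysis. For a single linear objective, improvement on a benchmark from very little data is known to be possible in this sense (Lo and MacKinlay (1990); Bhaskara et al. (2026)). SSD requires one rule to satisfy a continuum of objectives.

The analysis assumes bounded IID returns and a benchmark with positive weights and a bounded density. It covers thresholds above a cutoff, as in Dentcheva and Ruszczyński (2003) and Davidson and Duclos (2013). Suppose a rule must dominate whenever the margin is at least $\delta$, and must earn most of the optimal premium whenever the margin is at least $\Delta$. For windows between $1/\delta$ and $1/\delta^2$, the frontier found here is

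$$T\,\delta\,\Delta\approx 1 .$$

Theorem 3.1.1 attains this frontier up to a factor $K$ and logarithms, with no tolerance in the dominance inequalities. Theorem 3.3.1 shows that its exponents cannot be improved for an equal-weighted benchmark if $K$ grows faster than $\log^2(1/\delta)$. When $K$ also grows more slowly than every power of $1/\delta$, the shortest window that guarantees dominance with a positive premium is $\delta^{-1+o(1)}$. This is the square root of the length needed for detection.

Several tools are borrowed. Replacing a nonsmooth functional by one with an unbiased estimator follows Lepski, Nemirovski and Spokoiny (1999). Band-limited kernels are standard in deconvolution (Stefanski and Carroll (1990)), Poisson product estimators in simulation (Beskos et al. (2006)), and dyadic partial sums in private data analysis (Dwork et al. (2010)). The lower bound counts sign changes of a polynomial, as in Minsky and Papert (1969), and is inspired by parametric linear programs with many breakpoints (Murty (1980)). Its main new ingredient is a small linear system which forces $N$ sign changes while keeping a margin of almost $1/N$.

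## 2 Methodology

### 2.1 Preliminaries

The return vectors $X,X_1,X_2,\dots$ are IID with law $F$ on $[-1,1]^K$, $K\ge2$. Portfolios lie in the unit simplex $\Lambda$. The benchmark $\tau\in\Lambda$ has smallest weight $\tau_{\min}>0$ and return $Y:=\tau'X$. Fix a density bound $B\ge1$ and a cutoff $z_0\in(-1,1)$, and let $\mathcal Z:=[z_0,1]$.

The risk reduction of portfolio $\lambda$ at threshold $z$ is

$$\mathcal D_\lambda(z):=\mathbb E(z-Y)_+-\mathbb E(z-\lambda'X)_+ .$$

It is concave in $\lambda$ and lies in $[-2,2]$. The value $\mathcal D_\lambda(1)=\mathbb E[\lambda'X-Y]$ is the *premium*. The condition $\mathcal D_\lambda\ge0$ on $\mathcal Z$ means that $\lambda$ is weakly preferred for every continuous, increasing and concave utility function which is affine below $z_0$.

**Definition 2.1.1:** *The margin and the optimal premium are*

$$\delta_F:=\max_{\lambda\in\Lambda}\min_{z\in\mathcal Z}\mathcal D_\lambda(z),\qquad G_F^*:=\max\{\mathcal D_\lambda(1):\lambda\in\Lambda,\ \mathcal D_\lambda\ge0\text{ on }\mathcal Z\}.$$

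*For $\delta>0$, the class $\mathcal M_\delta$ consists of all $F$ with $\delta_F\ge\delta$ under which $Y$ has a density bounded by $B$.*

Note that $G^*_F\ge\delta_F$. A positive margin is the uniform dominance condition of Dentcheva and Ruszczyński (2003). It requires a cutoff, because $\mathcal D_\lambda(-1)=0$.

A *rule* is a measurable function $\hat\lambda\in\Lambda$ of $X_1,\dots,X_T$ and, possibly, independent randomization. Its out-of-sample risk reduction is

$$\bar{\mathcal D}_F(z):=\mathbb E\,\mathcal D_{\hat\lambda}(z)=\mathbb E(z-Y)_+-\mathbb E(z-\hat\lambda'X)_+ .$$

**Definition 2.1.2:** *A rule is $\delta$-safe if $\bar{\mathcal D}_F(z)\ge0$ for all $z\in\mathcal Z$ and all $F\in\mathcal M_\delta$.*

By the ergodic theorem, $\bar{\mathcal D}_F$ is the limit of the risk reduction in a long rolling-window backtest. Holding the benchmark is safe but earns no premium. Averaging out any randomization preserves safety and the premium, by concavity.

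Small tilts are governed by the curve $\Psi(z):=\mathbb E[X\,\mathcal I(Y\le z)]$, as in Shalit and Yitzhaki (1994).

**Lemma 2.1.3:** *If $Y$ has a density bounded by $B$ and $h:=\lambda-\tau$, then*

$$h'\Psi(z)-B\|h\|_1^2\ \le\ \mathcal D_\lambda(z)\ \le\ h'\Psi(z).\tag{1}$$

Estimation noise therefore has a second-order cost. A sufficiently small random tilt dominates if its *expectation* has a first-order effect that is bounded away from zero on $\mathcal Z$.

With two assets, one observation suffices. Put $e:=(1,-1)'$ and take the momentum tilt $h=\epsilon(e'X_1)e$. For $F\in\mathcal M_\delta$, (1) shows that $e'\Psi$ has a constant sign and modulus at least $\delta$ on $\mathcal Z$. Hence

$$\bar{\mathcal D}_F(z)\ge\epsilon\,(e'\Psi(1))(e'\Psi(z))-16B\epsilon^2\ge\epsilon\delta^2-16B\epsilon^2,$$

which is positive for small $\epsilon$. With more assets, the mean vector no longer identifies a dominating direction.

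### 2.2 Stage One: An Unbiased Tilt

Fix $\delta\in(0,1]$ and put $J:=\lceil\log_2(32B/\delta)\rceil$. For each $j=0,\dots,J$, divide $(-1,1]$ into $2^j$ equal intervals, open on the left. Let $\phi(X)\in\mathbb R^M$ collect the vectors $X\,\mathcal I(Y\in I)$ over all these intervals $I$. Then $M=K(2^{J+1}-1)$ and $\|\phi(X)\|_1\le K(J+1)$. Write $\mu:=\mathbb E\phi(X)$.

For a threshold $z$, let $z^-$ be the largest point of the finest grid which does not exceed $z$. The interval $(-1,z^-]$ is a disjoint union of at most $J$ of the intervals $I$. For $b\in\mathbb R^M$, let $\Psi_b(z)\in\mathbb R^K$ be the sum of the corresponding blocks of $b$. Let $h(b)$ be the solution of least Euclidean norm to the linear program

$$\max_{h\in\Lambda-\tau}\ \min_{z\in\mathcal Z}\ h'\Psi_b(z).\tag{2}$$

The next step smooths this solution. Put $q:=\lceil\log_2M\rceil+2$ and $\rho:=\delta/(48J)$. Let $U\in\mathbb R^M$ have independent coordinates with density $k(u)\propto(\sin u/u)^{2q}$, and define

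$$\Gamma(b):=\mathbb E\,h(b+\rho U),\qquad \Omega:=\frac{2qK(J+1)}{\rho}.$$

The function $\Gamma$ does not depend on $F$. Let $\nu$ be an independent Poisson variable with mean $T/4$, and let $\partial_v$ denote differentiation in direction $v$. The estimator of $\Gamma(\mu)$ is

$$H:=\Big[\prod_{t=1}^{\nu}\Big(1+\frac4T\,\partial_{\phi(X_t)}\Big)\Gamma\Big](0).\tag{3}$$

Its coordinates sum to zero. It is used only if $\nu\le T$.

**Lemma 2.2.1:** *For every $F\in\mathcal M_\delta$:*

*(a) $\Gamma(\mu)'\Psi(z)\ge\delta/2$ for all $z\in\mathcal Z$;*

*(b) $\mathbb EH=\Gamma(\mu)$ and $\mathbb E\|H\|_1^2\le R^2:=4K\exp(4\Omega^2/T)$.*

With $B_1:=B+1/\tau_{\min}$ and $\epsilon:=\delta/(8R^2B_1)$, the first-stage portfolio is

$$\lambda^{(1)}:=\tau+\epsilon H\,\mathcal I\big(\nu\le T,\ \epsilon\|H\|_1\le\tau_{\min}\big)\in\Lambda .$$

**Proposition 2.2.2:** *If $T\ge4\Omega$, then, for all $F\in\mathcal M_\delta$ and $z\in\mathcal Z$,*

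$$\mathbb E\,\mathcal D_{\lambda^{(1)}}(z)\ \ge\ g:=\frac{\delta^2}{64R^2B_1}.$$

### 2.3 Stage Two: Portfolio Optimization

The second stage takes a full position when the evidence is strong. Let $\hat{\mathcal D}_\lambda$ be the risk reduction under the empirical distribution. Given $\Delta>0$, let $\lambda^{(2)}$ be the solution of least norm to

$$\max_{\lambda\in\Lambda}\ \hat{\mathcal D}_\lambda(1)\quad\text{s.t.}\quad\hat{\mathcal D}_\lambda(z)\ge\Delta/2,\ \ z\in\mathcal Z,\tag{4}$$

and let $\lambda^{(2)}:=\tau$ if (4) is infeasible. This is the usual SSD program with tightened constraints. The complete rule is

$$\hat\lambda:=\delta\,\lambda^{(1)}+(1-\delta)\,\lambda^{(2)}.\tag{5}$$

Both stages use the same sample. The small gain from the first stage pays for the rare errors of the second.

## 3 Finite-sample Properties

All proofs are in the Appendix.

### 3.1 Dominance and optimality

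Write $\ell:=\log\big(B/(\tau_{\min}\delta)\big)$.

**Theorem 3.1.1:** *There is an absolute constant $C$ with the following property. In the setting of Section 2.1, suppose that $0<\delta\le T^{-1/2}$ and*

$$\Delta:=\frac{CK\ell^3}{T\delta}\le1 .$$

*Then rule (5) satisfies, for every $F\in\mathcal M_\delta$,*

$$\min_{z\in\mathcal Z}\bar{\mathcal D}_F(z)\ \ge\ e^{-T\Delta^2}>0,\tag{6}$$

$$\bar{\mathcal D}_F(1)\ \ge\ \Big(1-\frac{\Delta}{\delta_F}\Big)G_F^* .\tag{7}$$

Thus $T\ge CK\ell^3/\delta$ observations give strict dominance on $\mathcal Z$. No assumption is made about uniqueness of the optimum or about its contact set.

The proof of (6) uses only that $\lambda^{(2)}$ equals $\tau$ or is feasible in (4). That guarantee therefore also holds if the second-stage objective is computed with EL implied probabilities.

### 3.2 Detection

The remaining results use the following specification.

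**Assumption 3.2.1:** *The benchmark is equal-weighted, $z_0=-1/2$ and $B\ge2$.*

**Proposition 3.2.2:** *Let Assumption 3.2.1 hold, $K\ge3$ and $T\delta^2\to0$. There are laws $F_+,F_-\in\mathcal M_\delta$ and a law $F_0$ with $G^*_{F_0}=0$ such that the total variation distances between the three sample distributions tend to zero. For every rule, the selected portfolio dominates on $\mathcal Z$ with a positive premium with probability at most $1/2+o(1)$ under one of $F_+,F_-$.*

Theorem 3.1.1 therefore covers windows in which inefficiency cannot be detected and a dominating portfolio cannot be reliably identified.

### 3.3 Limits for all rules

Let $L:=\min\{1/\delta,\ 1/(T\delta^2)\}$, so that $\delta L=\min\{1,\ 1/(T\delta)\}$.

**Theorem 3.3.1:** *For every $\varepsilon\in(0,1)$ there is a constant $C_\varepsilon$ with the following property. Let Assumption 3.2.1 hold, $L\ge C_\varepsilon$ and $K\ge C_\varepsilon\log^2L$. Then there is a law $F^\circ\in\mathcal M_\delta$ with margin*

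$$\delta_{F^\circ}\ge\delta L^{1-\varepsilon}$$

*at which every $\delta$-safe rule satisfies*

$$\bar{\mathcal D}_{F^\circ}(1)\le\exp(-L^{1-\varepsilon})\,G^*_{F^\circ}.\tag{8}$$

*If $T\le\delta^{-1+\varepsilon}$, then $\bar{\mathcal D}_{F^\circ}(1)=0$. Both conclusions hold even if safety is required only at laws with the same benchmark distribution and the same mean vector as $F^\circ$.*

Protection at small margins thus rules out a material premium at some much larger margins.

The last sentence of the theorem concerns side information. Post, Karabatı and Arvanitis (2018) use bounds on the means of factors which are linear in the returns. Even exact knowledge of all such means does not remove this lower bound.

The window must also grow when the number of assets is fixed.

**Proposition 3.3.2:** *Let Assumption 3.2.1 hold and $K\ge4$. There is an absolute constant $c>0$ such that, if $1\le T\le c\,\delta^{-1/4}$, every $\delta$-safe rule has zero premium at some $F\in\mathcal M_\delta$.*

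### 3.4 The frontier

Two quantities summarize what safe rules can do. The first is the guaranteed share of the optimal premium,

$$V:=\sup_{\delta\text{-safe rules}}\ \inf_{F\in\mathcal M_\delta}\ \bar{\mathcal D}_F(1)/G_F^* .$$

The second, $\Delta^*$, is the infimum of all $\Delta\ge\delta$ for which some $\delta$-safe rule earns at least $G_F^*/2$ at every $F\in\mathcal M_\Delta$.

**Corollary 3.4.1:** *Let Assumption 3.2.1 hold with fixed $B$. Let $\delta\to0$ and $T=\lceil\delta^{-\beta}\rceil$. Suppose that $K/\log^2(1/\delta)\to\infty$ and $\log K=o(\log(1/\delta))$.*

*(a) If $0<\beta<1$, then $V=0$ for all small $\delta$.*

*(b) If $1<\beta<2$, then*

$$\Delta^*=\frac{\delta^{o(1)}}{T\delta},\qquad V=\exp\Big(-\frac{\delta^{o(1)}}{T\delta^2}\Big).$$

### 3.5 Further research

For fixed $K\ge4$, the shortest window is located only between the orders $\delta^{-1/4}$ and $\delta^{-1}\log^3(1/\delta)$. The best dependence on $K$ is also open.

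The results do not cover serial dependence, thresholds below the cutoff, or benchmarks with zero weights. No efficient algorithm for (3) is claimed. The constants are too large for Theorem 3.1.1 to apply to 49 assets and 250 observations.

## 4 Concluding Remarks

Under the assumptions of Corollary 3.4.1, two window lengths matter. Below about $1/\delta$ observations, no rule guarantees both restricted dominance and a positive premium. Between $1/\delta$ and $1/\delta^2$, both can be guaranteed, although the inefficiency may be undetectable.

In that intermediate range, the guaranteed premium is exponentially small, and this is true of every method. A substantial premium can be promised only for margins above about $1/(T\delta)$. Side information about means may help for particular distributions, but it does not remove this worst-case trade-off.

## Appendix

Three standard inequalities are used.

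- *Bernstein* (Boas (1954, Chapter 11)). If $f$ is entire of exponential type $\omega$ and integrable on $\mathbb R$, then $\|f'\|_{L^1}\le\omega\|f\|_{L^1}$.
- *Symmetrization and contraction* (Ledoux and Talagrand (1991, Chapters 4 and 6)). For a uniformly bounded, separable class of functions $f$ and independent random signs $s_t$,
$$\mathbb E\sup_f\Big|\frac1T\sum_t f(X_t)_+-\mathbb Ef(X)_+\Big|\le4\,\mathbb E\sup_f\Big|\frac1T\sum_ts_tf(X_t)\Big|.$$
- *Bounded differences* (McDiarmid (1989)). If changing one of $T$ independent arguments changes $Z$ by at most $c$, then $\mathbb P[Z>\mathbb EZ+u]\le\exp(-2u^2/(Tc^2))$.

### A. The rule

**Proof for Lemma 2.1.3:** Put $\xi:=h'X$, so that $|\xi|\le\|h\|_1$. Considering $Y\le z$ and $Y>z$ separately gives

$$0\le(z-Y-\xi)_+-(z-Y)_++\xi\,\mathcal I(Y\le z)\le(\|h\|_1-|Y-z|)_+ .$$

The right-hand side has expectation at most $B\|h\|_1^2$. ■

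**Proof for Lemma 2.2.1:** (a) For all $z$ and $b$,

$$\|\Psi_b(z)-\Psi(z)\|_\infty\le e(b):=2^{1-J}B+J\|b-\mu\|_\infty .$$

By (1), some $h\in\Lambda-\tau$ has $h'\Psi\ge\delta$ on $\mathcal Z$. Every element of $\Lambda-\tau$ has $\ell_1$-norm at most 2. So the value of (2) is at least $\delta-2e(b)$, and $h(b)'\Psi\ge\delta-4e(b)$ on $\mathcal Z$.

For $|u|\le q^{-1/2}$, $(\sin u/u)^{2q}\ge1-qu^2/3\ge2/3$. The normalizing constant of $k$ is therefore at most $\sqrt q$, and

$$\mathbb E\|U\|_\infty\le2+2M\sqrt q\int_2^\infty u^{1-2q}\,du=2+\frac{M\sqrt q\,4^{1-q}}{q-1}\le3 .$$

Hence $\mathbb E\,e(\mu+\rho U)\le\delta/16+3J\rho=\delta/8$, which proves (a).

(b) Put $\omega:=2q/\rho$ and $n:=T/4$. The density $k$ has exponential type $2q$, so $\|k^{(j)}\|_{L^1}\le(2q)^j$. Since $\Gamma$ is the convolution of $h$ with a product of rescaled copies of $k$,

$$\|\partial^\alpha\Gamma(b)\|_1\le2\,\omega^{|\alpha|}$$

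for every multi-index $\alpha$ and every $b$.

Consider the Banach space of smooth functions for which $\|f\|:=\sup_{\alpha,b}\omega^{-|\alpha|}|\partial^\alpha f(b)|$ is finite. On this space the operators $\partial_v$ commute and have norm at most $\omega\|v\|_1$. In particular, $\|\partial_{\phi(X)}\|\le\Omega$. By Taylor's theorem, $\exp(\partial_v)$ is translation by $v$, which has norm one.

For every bounded operator $W$, the Poisson series gives $\mathbb E(1+W/n)^\nu=\exp(W)$. All interchanges below are justified by the bound $\|H\|_1\le2(1+\Omega/n)^\nu$. By independence of the observations,

$$\mathbb EH=\big[\mathbb E(1+\partial_\mu/n)^\nu\,\Gamma\big](0)=\big[\exp(\partial_\mu)\Gamma\big](0)=\Gamma(\mu).$$

For the second moment, use the same space on $\mathbb R^{2M}$. The function $f(b,\tilde b):=\Gamma(b)'\Gamma(\tilde b)$ has norm at most 4. Let $\tilde\partial$ act on $\tilde b$. Then

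$$\|H\|_2^2=\Big[\prod_{t\le\nu}\big(1+\partial_{\phi(X_t)}/n\big)\big(1+\tilde\partial_{\phi(X_t)}/n\big)f\Big](0,0).$$

Each factor of the product has expectation $1+(\partial_\mu+\tilde\partial_\mu+S/n)/n$, where $S:=\mathbb E[\partial_{\phi(X)}\tilde\partial_{\phi(X)}]$ has norm at most $\Omega^2$. Therefore

$$\mathbb E\|H\|_2^2=\big[\exp(\partial_\mu+\tilde\partial_\mu)\exp(S/n)f\big](0,0)\le4e^{\Omega^2/n}.$$

Finally, $\|H\|_1^2\le K\|H\|_2^2$. ■

**Proof for Proposition 2.2.2:** Markov's inequality gives $\mathbb P[\nu>T]\le e^{(e-1)T/4-T}\le e^{-T/2}$. By Cauchy-Schwarz, $T\ge4\Omega$ and $\Omega\ge96K/\delta$,

$$\mathbb E\big[\|H\|_1\mathcal I(\nu>T)\big]\le Re^{-T/4}\le2\sqrt K\,e^{-T/8}\le\frac{16\sqrt K}{T}\le\frac\delta4 .$$

Also, $\mathbb E[\|H\|_1\mathcal I(\epsilon\|H\|_1>\tau_{\min})]\le\epsilon R^2/\tau_{\min}$. Since $\|\Psi(z)\|_\infty\le1$, Lemmas 2.1.3 and 2.2.1 yield

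$$\mathbb E\,\mathcal D_{\lambda^{(1)}}(z)\ge\frac{\epsilon\delta}2-\frac{\epsilon\delta}4-\epsilon^2R^2B_1=g .\qquad■$$

**Proof for Theorem 3.1.1:** Let $Z:=\sup_{\lambda\in\Lambda,z\in\mathcal Z}|\hat{\mathcal D}_\lambda(z)-\mathcal D_\lambda(z)|$. Apply symmetrization and contraction to the functions $z-\lambda'X$, and use the sub-Gaussian bound for a maximum of $2K$ sums. This gives

$$\mathbb EZ\le8\big(1+\sqrt{2\log2K}\big)/\sqrt T .$$

Since $\delta\le T^{-1/2}$, we have $\Delta\ge CK\ell^3/\sqrt T$, where $\ell\ge\log K\ge\log2$. For large $C$, therefore, $\mathbb EZ\le\Delta/8$ and $\delta\le\Delta/12$. One observation changes $Z$ by at most $4/T$, so

$$\pi:=\mathbb P[Z>\Delta/2]\le e^{-T\Delta^2/64}.$$

Both $J$ and $q$ are at most absolute multiples of $\ell$. Hence $\Omega\le C_0K\ell^3/\delta=(C_0/C)T\Delta$ for an absolute constant $C_0$. As $\Delta\le1$, taking $C\ge4C_0$ gives $T\ge4\Omega$. Moreover,

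$$\log\frac3{\delta g}=\frac{4\Omega^2}T+\log\frac{768KB_1}{\delta^3}\le\frac{C_1}{C^2}\,T\Delta^2$$

for an absolute constant $C_1$, because the last logarithm is $O(\ell)$ and $T\Delta^2\ge C^2K^2\ell^6$. For large $C$, it follows that $\delta g\ge3e^{-T\Delta^2/64}$.

If $Z\le\Delta/2$, then $\mathcal D_{\lambda^{(2)}}\ge0$ on $\mathcal Z$. Otherwise $\mathcal D_{\lambda^{(2)}}\ge-2$. Concavity and Proposition 2.2.2 now give

$$\bar{\mathcal D}_F(z)\ge\delta g-2\pi\ge e^{-T\Delta^2/64},$$

which proves (6).

Inequality (7) follows from (6) if $\delta_F\le\Delta$. Otherwise put $\gamma:=\Delta/\delta_F$. Let $\lambda_\gamma$ put weight $1-\gamma$ on a portfolio attaining $G_F^*$ and weight $\gamma$ on one attaining $\delta_F$. Then $\mathcal D_{\lambda_\gamma}\ge\Delta$ on $\mathcal Z$, and $\mathcal D_{\lambda_\gamma}(1)\ge(1-\gamma)G_F^*+\Delta$.

If $Z\le\Delta/2$, this portfolio is feasible in (4), so $\mathcal D_{\lambda^{(2)}}(1)\ge\mathcal D_{\lambda_\gamma}(1)-2Z$. On the complementary event the shortfall is at most 4. Mixing with $\lambda^{(1)}$ costs at most $2\delta$ in expectation. Hence

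$$\bar{\mathcal D}_F(1)\ge(1-\gamma)G^*_F+\Delta-2\mathbb EZ-4\pi-2\delta .$$

Since $\pi\le\delta g\le\delta$, the subtracted terms total at most $\Delta/4+6\delta\le\Delta$. ■

### B. The lower bounds

Assumption 3.2.1 holds throughout this part. The first two coordinates of a vector $v\in\mathbb R^d$ are called $x$ and $p$. The first lemma turns linear inequalities into dominance constraints.

**Lemma B.1:** *Let $m\ge1$, $d\ge2$ and $K\ge d+1$. Put $\kappa:=1/(64m^2d)$ and $Q:=192m^2d^2$. For $\lambda\in\Lambda$, define $v\in[-1,1]^d$ by $v_k:=\lambda_k-\lambda_{d+1}$. For each $m\times d$ matrix $A$ with rows $A_j$ and entries in $[-1,1]$, there is a law $F_A$ with these properties.*

*(a) The law of $Y$ does not depend on $A$ and has density at most 2. The mean vector depends only on $A_m$.*

*(b) $dF_A/dF_0=1+\psi_A$, where $\psi_A$ is linear in $A$, has mean zero under $F_0$, and satisfies $|\psi_A|\le\max_{j,k}|A_{jk}|$.*

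*(c) There are fixed thresholds $z_1,\dots,z_m\in\mathcal Z$ such that, for every $\lambda$,*

$$\mathcal D_\lambda(z_j)=\kappa A_jv,\qquad\mathcal D_\lambda(1)=\kappa A_mv,\qquad\mathcal D_\lambda(z_0)=d\kappa\,(x-x^2/4).$$

*(d) Suppose that $v^*\in[-1,1]^d$ has $x^*=1$ and $A_jv^*\ge\gamma$ for all $j$, where $0<\gamma\le1$. Then $\delta_{F_A}\ge\gamma/Q$ and $G^*_{F_A}\ge\kappa A_mv^*/(3d)$.*

**Proof:** Put $w:=1/(8m)$ and $c_i:=-1/2+4wi$. Draw a cell $i$ uniformly from $\{0,\dots,2m-1\}$, and draw $Y$ uniformly on $[c_i-w,c_i+w]$.

Given $i$, and independently of $Y$, draw

$$\xi:=(-1)^i\,\frac w2\,\mathbf e_1+\zeta\in\mathbb R^d,$$

where $\mathbf e_k$ is the $k$-th unit vector. In cell 0, $\zeta=0$. In the other cells, $\zeta=\pm(w/4)\mathbf e_k$ with probability $(1\pm\beta_{ik})/(2d)$, where $\beta_{2j-1}:=A_j$ and $\beta_{2j}:=-A_j$.

Asset $k\le d$ returns $Y+\xi_k$, asset $d+1$ returns $Y-\sum_k\xi_k$, and all other assets return $Y$. All returns lie in $[-1,1]$ and their average is $Y$. Also, $\lambda'X=Y+v'\xi$ with $|v'\xi|\le w$. Since $\mathbb E\xi=\kappa A_m'$, parts (a) and (b) follow.

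Let $y_i:=c_i+2w$. Portfolio returns from cells up to $i$ are at most $y_i$, and those from later cells are at least $y_i$. Therefore

$$\mathcal D_\lambda(y_i)=\frac1{2m}\sum_{l\le i}\mathbb E[v'\xi\mid\text{cell }l]=\begin{cases}2d\kappa x,&i\text{ even},\\ \kappa A_jv,&i=2j-1.\end{cases}$$

Take $z_j:=y_{2j-1}$, and note that $\mathcal D_\lambda$ is constant beyond $z_m$. At $z_0=c_0$, only cell 0 contributes, and

$$\mathcal D_\lambda(z_0)=\frac1{2m}\cdot\frac{w^2-(w-wx/2)^2}{4w}=d\kappa\,(x-x^2/4).$$

This proves (c).

For (d), take $\lambda_{d+1}=c$ and $\lambda_k=c(1+v_k^*)$ for $k\le d$, with zero weights elsewhere. The normalizing constant satisfies $1/(3d)\le c\le1$, and $v=cv^*$. Now $v'\xi$ is positive in even cells and negative in odd cells. The derivative of $\mathcal D_\lambda$ is $\mathbb P[Y\le z]-\mathbb P[\lambda'X\le z]$, so $\mathcal D_\lambda$ is monotone between consecutive points of $z_0,y_0,y_1,\dots,y_{2m-1}$. At each of these points it is at least $\kappa c\gamma\ge\gamma/Q$. The premium is $\kappa cA_mv^*$. ■

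**Proof for Proposition 3.2.2:** Use Lemma B.1 with $m=d=2$ and $\gamma:=Q\delta$, which is eventually below $1/2$. Let $F_\pm$ correspond to the rows $(-\gamma,\pm2\gamma)$ and $(\gamma,0)$. The vectors $v^*=(1,\pm1)'$ show that $F_\pm\in\mathcal M_\delta$. Under $F_0$, every premium is zero.

The chi-square divergence of each sample distribution from that of $F_0$ is at most $(1+4\gamma^2)^T-1\to0$. Under $F_\pm$, dominance with a positive premium requires $\pm2p\ge x>0$. These two events are disjoint, which proves the last claim. ■

**Definition B.2:** *An alternating system of size $(N,m,d,\eta)$, with $0<\eta\le1/2$, consists of points $0=\theta_0<\dots<\theta_{N-1}\le1/2$ and forms $f_1,\dots,f_{m-1}$ which are linear in $v\in\mathbb R^d$ and affine in $\theta$. Let $A(\theta,t)$ be the matrix with rows $f_i(\theta,v)+tx$ and last row $x$. The requirements are:*

*(S1) The entries of $A(\theta,t)$ and $\partial A/\partial\theta$ lie in $[-1,1]$ for $\theta,t\in[0,1/2]$.*

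*(S2) For each $j$, some $v\in[-1,1]^d$ with $x=1$ satisfies $f_i(\theta_j,v)\ge0$ for all $i$.*

*(S3) If $A(\theta_j,\eta)v\ge0$, then $(-1)^jp\ge x/2$.*

**Lemma B.3:** *Given an alternating system, suppose that $K\ge d+1$ and $r:=\delta Q/\eta\le1/2$. Then $F^\circ:=F_{rA(0,1/2)}$ has margin at least $\delta/(2\eta)$. Every rule which is safe at the laws $F^j:=F_{rA(\theta_j,\eta)}$ satisfies*

$$\bar{\mathcal D}_{F^\circ}(1)\le18d\;3^{-N/2}\,e^{3Tr^2}\,G^*_{F^\circ}.$$

*If $T\le N-2$, this premium is zero. The laws $F^j$ belong to $\mathcal M_\delta$ and have the same benchmark distribution and mean vector as $F^\circ$.*

**Proof:** The statements about margins, benchmark distributions and means follow from (S2) and Lemma B.1(a) and (d). The same lemma gives $G^*_{F^\circ}\ge\kappa r/(3d)$.

Let $\hat v=(\hat x,\hat p,\dots)$ correspond to the rule, and let $\mathbb E_j$ denote expectation under $F^j$. Safety at $z_1,\dots,z_m$ gives $A(\theta_j,\eta)\,\mathbb E_j\hat v\ge0$. By (S3), and by safety at $z_0$,

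$$(-1)^j\,\mathbb E_j\hat p\ \ge\ \tfrac12\,\mathbb E_j\hat x\ \ge\ \tfrac18\,\mathbb E_j\hat x^2\ \ge0 .\tag{9}$$

For complex $\theta$, define

$$P(\theta):=\mathbb E_{F_0}\Big[\hat p\prod_{t=1}^T\big(1+\psi_{rA(\theta,\eta)}(X_t)\big)\Big].$$

This is a polynomial of degree at most $T$, and $P(\theta_j)=\mathbb E_j\hat p$. On the circle $|\theta|=2$, the function $\psi_{rA(\theta,\eta)}$ has mean zero and modulus at most $3r$. Cauchy-Schwarz gives $|P(\theta)|\le(1+9r^2)^{T/2}$ there.

By the residue theorem,

$$\sum_{j=0}^{N-1}\frac{P(\theta_j)}{\prod_{i\ne j}(\theta_j-\theta_i)}=\frac1{2\pi\mathrm i}\oint_{|\theta|=2}\frac{P(\theta)}{\prod_i(\theta-\theta_i)}\,d\theta .\tag{10}$$

By (9), all nonzero terms on the left have the same sign. The term $j=0$ has modulus at least $2^{N-1}|P(0)|$. The right-hand side has modulus at most $2(2/3)^Ne^{9Tr^2/2}$. Using (9) again,

$$\mathbb E_{F^0}\,\hat x^2\le8P(0)\le32\cdot3^{-N}e^{9Tr^2/2}.$$

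If $T\le N-2$, the right-hand side of (10) vanishes, and so $\hat x=0$ almost surely under $F^0$.

Relative to $F_0$, the densities of $F^\circ$ and $F^0$ differ by at most $r/2$, and the latter is at least $1/2$. The chi-square divergence of $F^\circ$ from $F^0$ is thus at most $r^2/2$. By Cauchy-Schwarz,

$$\mathbb E_{F^\circ}|\hat x|\le(\mathbb E_{F^0}\,\hat x^2)^{1/2}e^{Tr^2/4}\le6\cdot3^{-N/2}e^{3Tr^2},$$

and $\mathbb E_{F^\circ}|\hat x|=0$ if $T\le N-2$. Finally, $\bar{\mathcal D}_{F^\circ}(1)=\kappa r\,\mathbb E_{F^\circ}\hat x$. ■

The next system forces every solution to identify the digits of $\theta$ in turn. Errors grow by a factor of three per digit, however large the base is.

**Lemma B.4:** *For every even $n\ge2$ and every $s\ge1$, there is an alternating system with*

$$N=n^s,\qquad m\le3n^2s^2,\qquad d\le4ns^2,\qquad\eta=\frac{(6n)^{-s}}{4(s+1)} .$$

**Proof:** Put $w_l:=(2n)^{-l}$. For $j=\sum_{l=1}^sa_ln^{s-l}$ with digits $a_l\in\{0,\dots,n-1\}$, let $\theta_j:=\sum_la_lw_l$. The remainders satisfy

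$$0\le t_l:=\sum_{k>l}a_kw_k\le w_l/2,\qquad l=0,\dots,s.$$

So the points $\theta_j$ increase with $j$ and lie in $[0,1/2]$. As $n$ is even, $(-1)^j=(-1)^{a_s}$.

The variables are $x$, $p$, $e_{la}$, $u^+_{la}$, $u^-_{la}$ and $y_{lak}$, for $1\le l\le s$, $0\le a<n$ and $1\le k<l$. Write $\sigma_{la}:=u^+_{la}-u^-_{la}$. The forms are

$$u^+_{la},\qquad u^-_{la};\tag{11}$$

$$e_{kc}-c\,w_k\,\sigma_{la}-y_{lak},\qquad k<l,\ \ 0\le c<n;\tag{12}$$

$$(\theta-aw_l)\,\sigma_{la}-\tfrac12w_l\,u^+_{la}+\sum_{k<l}y_{lak}-\tfrac12e_{la};\tag{13}$$

$$e_{sa}+\tfrac12w_s\big((-1)^ap-x\big).\tag{14}$$

The size bounds and (S1) follow by inspection.

For (S2) at $\theta_j$, take $x=1$, $p=(-1)^{a_s}$ and

$$e_{la}=|a-a_l|\,w_l,\quad u^+_{la}=\mathcal I(a<a_l),\quad u^-_{la}=\mathcal I(a>a_l),\quad y_{lak}=-a_kw_k\sigma_{la}.$$

All these values lie in $[-1,1]$, and (11) and (12) are nonnegative. Form (13) equals $e_{la}/2+t_l-w_l/2$ if $a<a_l$, equals $e_{la}/2-t_l$ if $a>a_l$, and is zero if $a=a_l$. It is nonnegative because $e_{la}\ge w_l$ for $a\ne a_l$. For the same reason, (14) is nonnegative.

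For (S3), suppose that $x\ge0$ and that all forms are at least $-\eta x$ at $\theta_j$. Put $E_l:=e_{la_l}$. Add (13) with $a=a_l$ to the $l-1$ inequalities (12) with $a=a_l$ and $c=a_k$. The variables $y$ cancel, leaving

$$\tfrac12E_l\le\sum_{k<l}E_k-\big(\tfrac12w_l-t_l\big)u^+_{la_l}-t_l\,u^-_{la_l}+l\eta x .$$

By (11) and $0\le t_l\le w_l/2$, the two middle terms total at most $\eta x$. Hence $E_l\le2\sum_{k<l}E_k+2(s+1)\eta x$, and induction gives

$$E_l\le2(s+1)\,3^{l-1}\eta x .$$

Now (14) with $a=a_s$ yields

$$\tfrac12w_s\big((-1)^jp-x\big)\ge-E_s-\eta x\ge-(s+1)3^s\eta x=-\tfrac14w_sx .$$

Thus $(-1)^jp\ge x/2$. ■

**Proof for Theorem 3.3.1:** Fix an even $n$ with $\log6/\log n\le\varepsilon/8$, and use Lemma B.4. Since $Q$ is bounded by a polynomial in $n$ and $s$, we have $Q/\eta\le N^{1+\varepsilon/4}$ for all large $s$.

Let $s$ be the largest integer with $N^{1+\varepsilon/2}\le L/30$. If $C_\varepsilon$ is large enough, then $s$ is large, $d+1\le K$, and

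$$N\ge n^{-1}(L/30)^{1/(1+\varepsilon/2)}\ge4L^{1-\varepsilon}.$$

Using $\delta\le1/L$ and $T\delta^2\le1/L$,

$$r\le\delta N^{1+\varepsilon/4}\le\frac1{30},\qquad3Tr^2\le\frac{3N^{2+\varepsilon/2}}L\le\frac N{10}.$$

Lemma B.3 therefore applies. The margin of $F^\circ$ is at least $\delta/(2\eta)\ge\delta N\ge\delta L^{1-\varepsilon}$. For large $s$, the share of the optimal premium is at most

$$18d\,3^{-N/2}e^{N/10}\le e^{-N/4}\le\exp(-L^{1-\varepsilon}).$$

If $T\le\delta^{-1+\varepsilon}$, then $L=1/\delta$ and $T\le L^{1-\varepsilon}\le N-2$, so the premium is zero. Only safety at the laws $F^j$ was used, which gives the statement about side information. ■

**Proof for Proposition 3.3.2:** Put $N:=T+2$, $\theta_i:=i/(2N)$ and $\eta:=1/(16N^2)$. With variables $(x,p,u)$, take the forms

$$(\theta-\theta_i)(u-\theta_ix)+2\eta\big((-1)^ip-x\big),\qquad i=0,\dots,N-1 .$$

Condition (S1) is immediate. The vector $(1,(-1)^j,\theta_j)$ verifies (S2), since $(\theta_j-\theta_i)^2\ge4\eta$ for $i\ne j$. The row $i=j$ gives (S3).

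Here $d=3$ and $m=N+1$, so $Q/\eta=O(T^4)$. Thus $r\le1/2$ for a small enough constant $c$, and Lemma B.3 applies with $T=N-2$. ■

**Proof for Corollary 3.4.1:** Part (a) is Theorem 3.3.1 with $\varepsilon<1-\beta$.

For (b), note that $K\ell^3=\delta^{-o(1)}$, so Theorem 3.1.1 applies for small $\delta$. It gives $\Delta^*\le2\Delta$ and, since $G_F^*\le2$, also $V\ge e^{-T\Delta^2}/2$. Here $T\Delta^2=C^2K^2\ell^6/(T\delta^2)$.

Conversely, $L=1/(T\delta^2)\to\infty$. For each $\varepsilon\in(0,1)$ and all small $\delta$, Theorem 3.3.1 gives $\Delta^*\ge\delta L^{1-\varepsilon}$ and $V\le\exp(-L^{1-\varepsilon})$. Let $\varepsilon\to0$. ■
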